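# A Short Proof of a Corrected Convergence Theorem for Systems of Regularized Nonconvex Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salahuddin and Verma stated an existence and convergence theorem for a system of nonlinear regularized nonconvex variational inequalities in $q$-uniformly smooth Banach spaces. We show that it is false as printed, even on the real line, and prove a corrected form by one telescoping inequality. The corrected form uses a repaired contraction condition. It assumes that the iterates eventually stay near the constraint set, and that the step sizes have divergent sum and are compatible with the errors. Examples show that none of these amendments can be omitted.

**Keywords:** Regularized nonconvex variational inequalities, uniformly prox-regular sets, projection algorithm, mixed errors, counterexamples.

**AMS Mathematics Subject Classification:** 49J40, 47H06, 47J25

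## 1 Introduction

Projection methods solve a variational inequality by turning it into a fixed point problem. On a prox-regular set this needs care, because the projection is well behaved only near the set. Balooee, Cho and Kang [2] studied a set-valued system on such sets by a perturbed projection algorithm with mixed errors. Ansari, Balooee and Yao [1] and Balooee and Kim [3] found errors in several earlier fixed point formulations. Salahuddin and Verma [9] considered a cyclic system of $N$ inequalities in a $q$-uniformly smooth Banach space. Their main result [9, Theorem 4.4] asserts that a solution exists and that the perturbed algorithm converges to one.

Both assertions fail under the printed hypotheses (Example 4.5), so the literal statement cannot be proved. We prove the corrected Theorem 4.2 instead. It keeps the spaces, the operators and the algorithm of [9], but repairs the contraction condition and adds conditions on the step sizes and on the distance from the iterates to the constraint set. For a constant positive step size it admits all the errors allowed in [9]. Corollary 4.3 expresses the contraction condition in the constants of [9], and Corollary 4.4 gives existence under assumptions on the data alone.

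The argument in [9] compares consecutive increments, which tacitly takes consecutive step sizes to be equal. It then unrolls a recursion and estimates double sums. We bound each increment by the decrease of the residual, up to summable errors, and sum once. This is the device behind Caristi's theorem [5]. The residual estimate is a perturbed form of the familiar monotonicity of residuals in the Mann iteration; see Ishikawa [6], and [4] for residual bounds with errors. The selection rule is Nadler's [7], and Lemma 2.2 follows the standard Hilbert space argument for prox-regular sets, see [8]. No lemma of [9] and no fixed point theorem is used.

## 2 Preliminaries

Let $\mathcal X\ne\{0\}$ be a real $q$-uniformly smooth Banach space, $q>1$. Its generalized duality mapping $j_q:\mathcal X\to\mathcal X^*$ is single-valued and odd, with $\langle x,j_q(x)\rangle=\|x\|^q$ and $\|j_q(x)\|=\|x\|^{q-1}$. By Xu [10], there is $c_q>0$ such that
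$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+c_q\|y\|^q\qquad(x,y\in\mathcal X).\tag{2.1}$$
We need (2.1) only for Corollary 4.3.

Let $\mathcal K\subseteq\mathcal X$ be nonempty and closed. Write $d_{\mathcal K}$ for the distance to $\mathcal K$, and put
$$P_{\mathcal K}(p)=\{y\in\mathcal K:\|p-y\|=d_{\mathcal K}(p)\},\qquad N^P_{\mathcal K}(y)=\{v: y\in P_{\mathcal K}(y+tv)\text{ for some }t>0\}.$$

**Definition 2.1.** For $r\in(0,\infty]$, the set $\mathcal K$ is *uniformly $r$-prox-regular* if
$$\langle v,j_q(z-y)\rangle\le\frac{\|v\|}{2r}\|z-y\|^q\qquad(y,z\in\mathcal K,\ v\in N^P_{\mathcal K}(y)).\tag{2.2}$$

This is the inequality of [9, Definition 2.4]. In a Hilbert space with $q=2$ it is the usual notion, and closed convex sets satisfy it with $r=\infty$. In other spaces we take (2.2) as the definition and do not claim that it agrees with other notions of prox-regularity.

From now on $\mathcal K$ satisfies (2.2). If $r<\infty$, fix $r'\in(0,r)$ and set
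$$\gamma=1-r'/r,\qquad \mathcal U=\{p:d_{\mathcal K}(p)\le r'\}.$$
If $r=\infty$, set $1/r=0$, $\gamma=1$ and $\mathcal U=\mathcal X$.

**Lemma 2.2.** If $p,p'\in\mathcal U$, $y\in P_{\mathcal K}(p)$ and $y'\in P_{\mathcal K}(p')$, then $\gamma\|y-y'\|\le\|p-p'\|$.

**Proof.** Apply (2.2) to the normal $p-y$ at $y$ with $z=y'$, and to the normal $p'-y'$ at $y'$ with $z=y$. Adding gives
$$\|y-y'\|^q-\langle p-p',j_q(y-y')\rangle\le(1-\gamma)\|y-y'\|^q.$$
Hence $\gamma\|y-y'\|^q\le\|p-p'\|\,\|y-y'\|^{q-1}$. □

Indices $i=1,\dots,N$ are read modulo $N$. Let $g_i,h_i:\mathcal X\to\mathcal X$ and $Q_i:\mathcal X\times\mathcal X\to\mathcal X$. Let $T_i$ map $\mathcal X$ to its nonempty closed bounded subsets, which carry the Hausdorff distance $\widehat{\mathcal D}$. We keep the operator assumptions of [9]. All constants are positive, and for all $x,x',u,u'$:

1. $\langle Q_i(x,u)-Q_i(x',u),j_q(g_i(x)-g_i(x'))\rangle\ge\kappa_i\|g_i(x)-g_i(x')\|^q$ and $\widehat{\mathcal D}(T_i(x),T_i(x'))\le\xi_i\|x-x'\|$;
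2. $\langle h_i(x)-h_i(x'),j_q(x-x')\rangle\ge\beta_i\|x-x'\|^q$, and $h_i$ is $\sigma_i$-Lipschitz;
3. $g_i$ is $\mu_i$-Lipschitz;
4. $\|Q_i(x,u)-Q_i(x',u')\|\le\zeta_i\|x-x'\|+\varrho_i\|u-u'\|$.

In [9], $T_i$ has a second argument. Taking $x=x'$ in [9, Definition 2.9] shows that $T_i$ does not depend on it, so we omit it. Assumption 2 implies
$$\beta_i\|x-x'\|\le\|h_i(x)-h_i(x')\|.\tag{2.3}$$

For a sequence $(z^n)$ we write $\Delta z^n=z^{n+1}-z^n$. We say that $(z^n)\in bv_0$ if $z^n\to0$ and $\sum_n\|\Delta z^n\|<\infty$.

## 3 System of Nonlinear Regularized Nonconvex Variational Inequalities

Fix $\eta_i>0$ and put $F_i(x,u)=g_i(x)-\eta_iQ_i(x,u)$. The problem is to find $x_i\in\mathcal X$ and $u_i\in T_i(x_{i+1})$ such that, for every $i$, we have $h_i(x_i)\in\mathcal K$ and
$$\langle h_i(x_i)-F_i(x_{i+1},u_i),\,j_q(z-h_i(x_i))\rangle+\frac1{2r}\|z-h_i(x_i)\|^q\ge0\qquad(z\in\mathcal K).\tag{3.1}$$
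In [9] the test points $z\in\mathcal K$ have the form $g_i(x)$. Thus a solution of (3.1) solves the system of [9]. The two systems coincide when $g_i(\mathcal K)=\mathcal K$, as in all our examples.

**Lemma 3.1.** Suppose that
$$u_i\in T_i(x_{i+1}),\qquad p_i=F_i(x_{i+1},u_i),\qquad h_i(x_i)\in P_{\mathcal K}(p_i)\qquad(i=1,\dots,N).\tag{3.2}$$
If $r=\infty$, or if $d_{\mathcal K}(p_i)\le1$ for all $i$, then (3.1) holds.

**Proof.** The vector $p_i-h_i(x_i)$ lies in $N^P_{\mathcal K}(h_i(x_i))$ and has norm $d_{\mathcal K}(p_i)$. Apply (2.2). □

## 4 Main results

**Algorithm 4.1** [9, Algorithm 4.3]. Let $\alpha_n\in[0,1]$, let $(e_i^n)_n,(r_i^n)_n\in bv_0$, and put $k_n=1+\frac1{n+1}$. Starting from points $p_i^0\in\mathcal X$, choose sequences with
$$h_i(x_i^n)\in P_{\mathcal K}(p_i^n),\qquad u_i^n\in T_i(x_{i+1}^n),\qquad \|\Delta u_i^n\|\le k_n\widehat{\mathcal D}\big(T_i(x_{i+1}^n),T_i(x_{i+1}^{n+1})\big),$$
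$$p_i^{n+1}=(1-\alpha_n)p_i^n+\alpha_n\big(F_i(x_{i+1}^n,u_i^n)+e_i^n\big)+r_i^n.\tag{4.1}$$
We call any such family of sequences a *run*.

For surjective $h_i$ and $\mathcal K\subseteq g_i(\mathcal X)$, the claim of [9, Theorem 4.4] is that the system is solvable and that runs converge to solutions whenever
$$\Omega_i<\gamma(1-\pi_1)\qquad(i=1,\dots,N),\tag{4.2}$$
where
$$\Omega_i=\big(\mu_i^q-q\eta_i\kappa_i\mu_i^q+c_q\eta_i^q\zeta_i^q\big)^{1/q}+\varrho_i\xi_i,\qquad \pi_i=(1-q\beta_i+c_q\sigma_i^q)^{1/q}.$$
The corrected statement is as follows.

**Theorem 4.2.** Under the assumptions of Section 2, let $a_i$ be a Lipschitz constant of $F_i(\cdot,u)$ valid for all $u$. Consider a run for which:

- **(A)** $\prod_{i=1}^N(a_i+\eta_i\varrho_i\xi_i)<\prod_{i=1}^N(\gamma\beta_i)$;
- **(B)** $p_i^n\in\mathcal U$ for all $i$ and all large $n$;
- **(C)** $\sum_n\alpha_n=\infty$, and $r_i^n=\alpha_ns_i^n+t_i^n$ with $(s_i^n)_n\in bv_0$ and $\sum_n\|t_i^n\|<\infty$.

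Then $(p_i^n,x_i^n,u_i^n)_i$ converges strongly to a solution $(p_i^*,x_i^*,u_i^*)_i$ of (3.2). If $r=\infty$ or $r'\le1$, then $(x_i^*,u_i^*)_i$ solves (3.1).

Condition (B) is used without mention in [9, (4.18)], and it is automatic when $r=\infty$. Condition (C) is automatic when $\alpha_n$ is a positive constant: take $s_i^n=r_i^n/\alpha_n$.

**Proof.** For large $n$, Lemma 2.2, (2.3) and the choice of $u_i^n$ give
$$\gamma\beta_i\|\Delta x_i^n\|\le\|\Delta p_i^n\|,\qquad\|\Delta u_i^n\|\le k_n\xi_i\|\Delta x_{i+1}^n\|.\tag{4.3}$$
Hence $w_i^n=F_i(x_{i+1}^n,u_i^n)$ satisfies
$$\|\Delta w_i^n\|\le k_nL_i\|\Delta p_{i+1}^n\|,\qquad L_i=\frac{a_i+\eta_i\varrho_i\xi_i}{\gamma\beta_{i+1}}.$$
By (A), the geometric mean $L$ of the $L_i$ is less than $1$. Fix $\theta\in(L,1)$. Put $\lambda_1=1$ and $\lambda_{i+1}=\lambda_iL_i/L$, so that $\lambda_{N+1}=\lambda_1$. Give $\mathcal X^N$ the norm $\|z\|=\sum_i\lambda_i\|z_i\|$, and drop the subscript $i$ to denote $N$-tuples. Then, for large $n$,
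$$\|\Delta w^n\|\le k_nL\|\Delta p^n\|\le\theta\|\Delta p^n\|.$$

Let $b^n=e^n+s^n$, which is in $bv_0$, and consider the residual $v^n=w^n+b^n-p^n$. By (4.1),
$$\Delta p^n=\alpha_nv^n+t^n,\qquad v^{n+1}=(1-\alpha_n)v^n+\Delta w^n+\Delta b^n-t^n.$$
Take norms in these two identities and add. For large $n$ we obtain
$$(1-\theta)\|\Delta p^n\|\le\|v^n\|-\|v^{n+1}\|+\|\Delta b^n\|+2\|t^n\|.\tag{4.4}$$
Summing gives $\sum_n\|\Delta p^n\|<\infty$. By (4.3), the increments of $x^n$ and $u^n$ are also summable in norm. So $p^n,x^n,u^n$ have limits $p^*,x^*,u^*$.

By continuity, $v_i^n\to F_i(x_{i+1}^*,u_i^*)-p_i^*$. This limit is zero, because $\sum_n\alpha_n=\infty$ while
$$\sum_n\alpha_n\|v^n\|\le\sum_n\big(\|\Delta p^n\|+\|t^n\|\big)<\infty.$$
The relations $h_i(x_i^n)\in\mathcal K$ and $\|p_i^n-h_i(x_i^n)\|=d_{\mathcal K}(p_i^n)$ pass to the limit, so $h_i(x_i^*)\in P_{\mathcal K}(p_i^*)$. The distance from $u_i^n$ to the closed set $T_i(x_{i+1}^*)$ is at most $\xi_i\|x_{i+1}^n-x_{i+1}^*\|$, so $u_i^*\in T_i(x_{i+1}^*)$. This proves (3.2). Since $p_i^*\in\mathcal U$, Lemma 3.1 gives the last assertion. □

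The next result recovers the constants of [9].

**Corollary 4.3.** Suppose that $\eta_i\le1$ and $q\eta_i\kappa_i\le1$ for all $i$. Suppose also that either $\Omega_i<\gamma(1-\pi_{i+1})$ for all $i$, or $\Omega_i<\gamma(1-\pi_i)$ for all $i$. Then (A) holds with $a_i=\Omega_i-\varrho_i\xi_i$, so Theorem 4.2 applies to every run satisfying (B) and (C).

**Proof.** By (2.1) and assumptions 1 and 4,
$$\|F_i(x,u)-F_i(x',u)\|^q\le(1-q\eta_i\kappa_i)\|g_i(x)-g_i(x')\|^q+c_q\eta_i^q\zeta_i^q\|x-x'\|^q.$$
Since $1-q\eta_i\kappa_i\ge0$, the right side is at most $a_i^q\|x-x'\|^q$. Since $\eta_i\le1$, we have $a_i+\eta_i\varrho_i\xi_i\le\Omega_i$. Now apply (2.1) to a unit vector $x$ and $y=-\beta_ix$. As $\beta_i\le\sigma_i$ by (2.3), this gives $|1-\beta_i|\le\pi_i$, so $1-\pi_i\le\beta_i$. Multiplying the assumed inequalities yields (A). □

The restriction $q\eta_i\kappa_i\le1$ is not needed in this proof if $g_i$ multiplies all distances by exactly $\mu_i$, for instance if $g_i=I$ and $\mu_i=1$.

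**Corollary 4.4.** Suppose that (A) holds, that the $h_i$ are surjective, and that $P_{\mathcal K}(p)\neq\emptyset$ for $p\in\mathcal U$. Suppose also that $F_i(x,u)\in\mathcal U$ whenever $h_{i+1}(x)\in\mathcal K$ and $u\in T_i(x)$. Then (3.2) has a solution. If $r=\infty$ or $r'\le1$, so does (3.1).

**Proof.** Take $p_i^0\in\mathcal K$, $\alpha_n=1$ and zero errors. Inductively, $p_i^n\in\mathcal U$ for all $i$, so the $x_i^n$ can be chosen. The $u_i^n$ can be chosen by the definition of $\widehat{\mathcal D}$, because $k_n>1$ for every $n$ and closed sets at distance zero coincide. Then $p_i^{n+1}=F_i(x_{i+1}^n,u_i^n)\in\mathcal U$. This run satisfies (B) and (C), and Theorem 4.2 applies. □

For a closed convex set in a Hilbert space, with $q=2$ and $r=\infty$, both hypotheses involving $\mathcal U$ are automatic.

**Example 4.5.** Each case below satisfies the hypotheses of [9, Theorem 4.4], including (4.2), and contradicts its conclusion. We take $\mathcal X=\mathbb R$, $q=2$ and $c_2=1$. Unless stated otherwise, $N$ is any odd number, the data and runs do not depend on $i$, $\alpha_n=1$, the errors vanish, and
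$$\mathcal K=\mathbb R,\quad r=8,\quad r'=1,\quad g=h=I,\quad\eta=1,\quad Q(x,u)=x/2,\quad T(x)=\{0\},$$
$$\mu=\beta=\sigma=1,\qquad\kappa=\zeta=\tfrac12,\qquad\varrho=\xi=\tfrac14.$$
These values give $\pi_1=0$, $\Omega=9/16$ and $\gamma=7/8$. When $\mathcal K=\mathbb R$, letting $z\to h_i(x_i)$ from both sides shows that (3.1) means $h_i(x_i)=F_i(x_{i+1},u_i)$. The two-point set $\{-r,r\}$ satisfies (2.2), since its points are $2r$ apart.

**(a) Condition (B) cannot be omitted.** Let $\mathcal K=\{-1,1\}$, $r=1$, $r'=1/4$, $g=-I$ and $Q(x,u)=-x/2$. Then $\gamma=3/4$ and $F(x,u)=-x/2$, so (A) and (C) hold. Testing (3.1) with $z=-x_i$ gives $x_ix_{i+1}\le0$. Signs cannot alternate around an odd cycle, so there is no solution.

**(b) The restriction $r'\le1$ cannot be omitted.** Let $\mathcal K=\{-8,8\}$, $r'=3$ and $Q(x,u)=x/2-2$. Then $\gamma=5/8$ and $F(x,u)=x/2+2$. The constant run $p^n=6$, $x^n=8$ satisfies (A), (B) and (C). Testing (3.1) with $z=-x_i$ gives $|F(x_{i+1},u_i)|\ge7$. But $F$ takes only the values $6$ and $-2$ for $x\in\mathcal K$, so (3.1) has no solution.

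**(c) Neither part of (C) can be omitted.** For the default data the only solution is $0$. Nevertheless $p^n=x^n=2$ is a run when $\alpha_n=r_i^n=0$, and also when $\alpha_n=r_i^n=1/(n+1)$.

**(d) Condition (C) cannot be replaced by $\inf_n\alpha_n>0$.** Let $Q(x,u)=x/2-u$, $T(x)=[0,2+|x|/4]$ and $\varrho=1$, so that $\Omega=3/4$. For $n\ge1$ put $\tau_n=3+\sin(\log n)$ and
$$u^n=\frac{\tau_n}2,\qquad p^n=x^n=\tau_n+\frac{2(-1)^n}{n},\qquad e_i^n=\frac2{\sqrt n},\qquad r_i^n=-\frac1{\sqrt n}.$$
Since $|\Delta\tau_n|\le1/n$, we have $2/n\le|\Delta x^n|\le5/n$. Also $x^n\ge0$ and $u^n\in T(x^n)$, and
$$|\Delta u^n|\le\tfrac14|\Delta x^n|=\widehat{\mathcal D}(T(x^n),T(x^{n+1})).$$
Equation (4.1) holds with
$$\alpha_n=\frac{\Delta p^n+n^{-1/2}}{2n^{-1/2}-(-1)^n/n}\longrightarrow\frac12.$$
Discarding finitely many terms gives a run with $\inf_n\alpha_n>0$ that does not converge.

In the remaining cases (B) and (C) hold. They show three separate reasons why (4.2) cannot replace (A).

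**(e) The factor $\eta_i$ before $\varrho_i\xi_i$ is needed.** Let $\eta=2$, $Q(x,u)=x/4-u/2$ and $T(x)=\{1+x/2\}$, with $\kappa=\zeta=1/4$ and $\varrho=\xi=1/2$. Then $\Omega=3/4$. The system reads $x_i=x_{i+1}+1$ for all $i$, which is impossible.

**(f) The sign of $1-q\eta_i\kappa_i$ matters.** Let $g(x)=\max\{-x,-x/2\}$ and $Q(x,u)=-3x/2-1$, with $\kappa=\zeta=3/2$. Then $\Omega=9/16$, but $F(x,u)\ge x+1$. A solution would satisfy $x_i\ge x_{i+1}+1$ for all $i$, which is impossible.

**(g) A condition on $\pi_1$ alone is not enough.** Let $N=2$, $Q_i(x,u)=x/2-1$, $h_1=I$ and $h_2=I/4$, with $\beta_2=\sigma_2=1/4$. Then (4.2) still holds. The system consists of $x_1=x_2/2+1$ and $x_2/4=x_1/2+1$, which together give $x_2=x_2+6$.
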